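\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pa}{\mathrm{Pa}}

\title{A Short Proof of the Adaptivity Trade-off for Causal Graph Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choo and Shiragur showed that a causal DAG on $n$ nodes can be recovered from its essential graph in $r$ rounds of atomic interventions, at a cost within a factor $\cO(\min\{r,\log n\}\cdot n^{1/\min\{r,\log n\}})$ of the verification number.
Their proof partitions clique trees and imports a lower bound that rests on the theory of directed clique trees.
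We give a short proof that needs neither, and that uses no structure theorem for interventional essential graphs.
One greedy scan chooses the interventions, and a count of in-degrees bounds their cost.
The resulting algorithm runs in $\cO(n(n+m))$ time on graphs with $m$ edges, for every $r$.
We also give brief proofs of the matching lower bound and of the extension to bounded size interventions.
\end{abstract}

\section{Introduction}

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence.
Interventions reveal the remaining edge directions, and fewer are needed when later interventions may depend on earlier outcomes.
Waiting for outcomes takes time, however, so one would like both few interventions and few rounds.
Choo and Shiragur \cite{CS23a} determined the worst case trade-off between the two.
The purpose of this paper is to prove their result directly.

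\paragraph{Problem setup}
An algorithm receives the essential graph $\cE(G^*)$ of an unknown DAG $G^*$ with $n\ge2$ vertices and $m$ edges, together with an integer $r\ge1$.
It is \emph{$r$-adaptive} if it performs its interventions in at most $r$ batches, each chosen after seeing the outcomes of the previous ones.
At the end, the outcomes must determine $G^*$.
The benchmark is the verification number $\nu_k(G^*)$, the least number of interventions of size at most $k$ whose outcomes determine $G^*$.
Throughout, logarithms are binary and
\[
\bar r=\min\{r,\log n\}.
\]

\subsection{Contributions}

Our main contribution is a new proof of \cite[Theorem 1]{CS23a}, in the following form.

\begin{theorem}[Atomic upper bound]
\label{thm:main}
A deterministic $r$-adaptive algorithm recovers $G^*$ from $\cE(G^*)$ with at most $12\,\bar r\,n^{1/\bar r}\,\nu_1(G^*)$ atomic interventions.
Apart from performing the interventions, it takes $\cO(n(n+m))$ time.
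\end{theorem}

The time bound implies the bound $\cO(n^{1+1/r}(n+m))$ stated in \cite{CS23a}.
We keep the plan of \cite{CSB22,CS23a}, which is to break up the unoriented parts of the graph by intervening on cliques and to charge the cliques to $\nu_1(G^*)$.
Each of its three steps now takes one short lemma.

\begin{enumerate}
\item \emph{Choosing the cliques} (Lemma~\ref{lem:scan}).
One scan of an elimination ordering replaces the clique tree, the tree partitioning algorithm, and the transfer of separators from the tree back to the graph.
\item \emph{Propagating directions} (Lemma~\ref{lem:split}).
One rule for splitting a vertex set replaces closure under the four Meek rules and the structure theory of interventional essential graphs.
We only need the rule to be sound.
\item \emph{Paying for the cliques} (Lemma~\ref{lem:pay}).
This is the deepest ingredient of the original proof, where it is cited from \cite{CSB22}, which in turn relies on \cite{SMG20}.
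We prove what is needed from a single chain of inequalities between in-degrees.
\end{enumerate}

For completeness, we also reprove Theorems 2 and 3 of \cite{CS23a}.

\begin{theorem}[Atomic worst case]
\label{thm:lower}
If $\cE(G^*)$ is an undirected path, then $\nu_1(G^*)=1$, and an adaptive adversary can force every $r$-adaptive algorithm to perform at least $\frac16\,\bar r\,n^{1/\bar r}$ atomic interventions.
\end{theorem}

\begin{theorem}[Bounded upper bound]
\label{thm:bounded}
For every $k\ge1$, a deterministic polynomial time $r$-adaptive algorithm recovers $G^*$ from $\cE(G^*)$ with at most $12\,\bar r\,n^{1/\bar r}\,\lceil\log(k+1)\rceil\,\nu_k(G^*)$ interventions of size at most $k$.
\end{theorem}

\subsection{Outline}

Section~\ref{sec:prelim} fixes the model and discusses earlier work.
Section~\ref{sec:warmup} illustrates the algorithm on paths and trees, and Section~\ref{sec:full} proves Theorem~\ref{thm:main}.
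Section~\ref{sec:conclusion} concludes.
Theorems~\ref{thm:lower} and~\ref{thm:bounded} are proved in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graph notations}

We write $\Pa(v)$ for the set of parents of $v$ in $G^*$.
The \emph{skeleton} of a graph is obtained by forgetting directions.
Adjacency, cliques and connected components refer to the skeleton.
We identify a vertex set $B$ with the subgraph it induces, and write $\omega(B)$ for the size of its largest clique.
A \emph{v-structure} is a pair of arcs $x\to u\gets v$ with $x$ and $v$ distinct and nonadjacent.

\subsection{Chordal graphs}

A \emph{perfect elimination ordering} (PEO) of an undirected graph is an ordering of its vertices in which the later neighbors of each vertex form a clique.
A graph is \emph{chordal} exactly when it has a PEO, and one can then be found in linear time \cite{RTL76}.
Restricting a PEO shows that induced subgraphs of chordal graphs are chordal.

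\subsection{Causal graph basics}

The Markov equivalence class $[G^*]$ consists of the DAGs with the same skeleton and v-structures as $G^*$.
The \emph{essential graph} $\cE(G^*)$ directs the edges on which all members of $[G^*]$ agree and leaves the others undirected.
Its \emph{chain components} are the components that remain when its directed edges are deleted.
We use one classical fact about this input \cite[Theorem 4.1]{AMP97}: each chain component induces an undirected chordal subgraph of $\cE(G^*)$.
In particular, no edge inside a chain component belongs to a v-structure.

An \emph{intervention} on a vertex set $I$ reveals the directions of the edges that it \emph{cuts}, namely those with exactly one endpoint in $I$.
It is \emph{atomic} if $|I|=1$.
Given a family $\cI$ of interventions, call a member of $[G^*]$ \emph{consistent} if it agrees with $G^*$ on every edge cut by some $I\in\cI$.
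The family is \emph{verifying} if $G^*$ is the only consistent DAG.
This is the graphical form \cite[Theorem 10]{HB12} of the condition written $\cE_{\cI}(G^*)=G^*$ in \cite{CS23a}.
Thus $\nu_k(G^*)$ is the least size of a verifying family of sets of size at most $k$.

An arc $u\to v$ of $G^*$ is \emph{covered} if $\Pa(v)=\Pa(u)\cup\{u\}$.
For the analysis, fix a smallest vertex set $X$ that contains an endpoint of every covered arc.
The following observation is known \cite{Chi95,CSB22}, and we include its proof.

\begin{lemma}
\label{lem:covered}
For every $k\ge1$, we have $|X|\le k\,\nu_k(G^*)$.
\end{lemma}
\begin{proof}
Reverse a covered arc $u\to v$.
A new directed cycle would come from a directed path of length at least two from $u$ to $v$ in $G^*$.
The penultimate vertex of that path would be a parent of $u$, contradicting acyclicity.
No v-structure changes, because every other parent of $u$ or $v$ is adjacent to both.
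So the new graph lies in $[G^*]$, and a verifying family must cut $uv$ to exclude it.
The union of a verifying family therefore meets every covered arc.
\end{proof}

\subsection{Related work}

\paragraph{Adaptive search}
Choo, Shiragur and Bhattacharyya \cite{CSB22} obtained the ratio $\cO(\log n)$ by repeatedly intervening on the balanced clique separators of Gilbert, Rose and Edenbrandt \cite{GRE84}.
The trade-off for all $r$ is due to \cite{CS23a}, and we know of no other proof of it.
Lemma~\ref{lem:scan} is a variant of the separator theorem of \cite{GRE84}.
It combines the bottom-up greedy method for partitioning trees \cite{KM77} with the usual path-shortening argument for elimination orderings \cite{RTL76}.

\paragraph{Lower bounds on verification}
Squires et al.\ \cite{SMG20} proved $\nu_1(G^*)\ge\sum_B\lfloor\omega(B)/2\rfloor$, summed over the chain components, using directed clique trees and their residuals.
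Porwal, Srivastava and Sinha \cite{PSS22} obtained a stronger bound by constructing special topological orderings through an exchange argument.
The extension to interventional essential graphs, which \cite{CS23a} uses, is from \cite{CSB22}.
Lemma~\ref{lem:pay} is a local form of the inequality of Squires et al.
Its proof works with any topological ordering and, to our knowledge, is new.
The idea of finding a covered arc by taking a first vertex and its last parent goes back to Chickering \cite{Chi95}.

\paragraph{Propagating directions}
The two cases of Lemma~\ref{lem:split} are the first two rules of Meek \cite{Mee95}.
It is known that the vertices of an interventional chain component have the same outside parents \cite{HB12,CS23b}, and our algorithm enforces this property directly.
Wien\"obst, Bannach and Li\'skiewicz \cite{WBL21} use partition refinement in a similar way when counting Markov equivalent DAGs.

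\section{Warmup: Paths and Trees}
\label{sec:warmup}

This section is an illustration, and the proof does not depend on it.

Let $\cE(G^*)$ be the path $v_1,\dots,v_{100}$ and let $r=2$.
Walk from left to right.
Whenever the current run of unselected vertices reaches length $10$, select its last vertex and the next one.
This selects the nine cliques $\{v_{10},v_{11}\},\{v_{21},v_{22}\},\dots,\{v_{98},v_{99}\}$ and leaves pieces of at most nine vertices.
On a tree, we do the same while walking inwards from the leaves.

Now intervene on the selected vertices.
In a piece that does not contain the source, exactly one vertex has a parent outside the piece.
Its other edges must point away from it, so we can split it off and repeat until the whole piece is oriented.
Only the piece containing the source can survive to the next round.

In a general graph, many pieces may survive and the cliques may be large.
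We will see that a surviving piece with a large clique contains proportionally many vertices of $X$.

\section{Full generality}
\label{sec:full}

We first choose the cliques.

\begin{lemma}
\label{lem:scan}
Let $H$ be a chordal graph with $h$ vertices and $e$ edges, and let $s>0$.
In $\cO(h(h+e))$ time one can find a union $S$ of at most $h/s$ cliques such that every component of $H-S$ has fewer than $s$ vertices.
\end{lemma}
\begin{proof}
Start with $S=\emptyset$ and scan a PEO.
On reaching a vertex $v\notin S$, let $C_v$ be the component of $v$ in the subgraph induced by the vertices up to and including $v$ that are not currently in $S$.
If $|C_v|\ge s$, call $v$ \emph{heavy} and add to $S$ the clique formed by $v$ and its later neighbors.
This takes at most one graph search per vertex.

A component of the final $H-S$ is contained in $C_v$, where $v$ is its last vertex.
Since $v$ is not heavy, the component has fewer than $s$ vertices.

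It remains to show that the sets $C_v$ for heavy $v$ are disjoint, as there are then at most $h/s$ of them.
When a heavy $v$ is reached, consider a vertex $x\notin C_v\cup S$ with a neighbor in $C_v$.
By the definition of $C_v$, it comes after $v$.
A shortest path from $v$ to $x$ within $C_v\cup\{x\}$ has no interior vertex, since the two path neighbors of the earliest interior vertex would be adjacent.
So $x$ is a later neighbor of $v$ and is added to $S$.
From then on, $S$ contains all outside neighbors of $C_v$.
Each later set $C_w$ is connected, avoids those neighbors and contains $w\notin C_v$, so it is disjoint from $C_v$.
\end{proof}

The algorithm maintains a partition of the vertices into \emph{blocks}, which starts as the partition into chain components and is only ever refined.
Hence every block is chordal, and no edge inside a block belongs to a v-structure.
The invariant is
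\begin{equation}
\label{eq:inv}
\text{the direction of every edge between different blocks is known.}\tag{$*$}
\end{equation}
Here \emph{known} means that the algorithm has recorded the direction, and that it holds in every DAG consistent with the interventions so far.

\begin{lemma}
\label{lem:split}
Suppose that \eqref{eq:inv} holds and that $x\notin B$ is a parent of some but not all vertices of a block $B$.
Then $B$ can be split into the children of $x$ and the remaining vertices, preserving \eqref{eq:inv}, without any intervention.
\end{lemma}
\begin{proof}
Let $uv$ be an edge in $B$ such that $u$ is a child of $x$ and $v$ is not.
If $v$ is adjacent to $x$, then $v\to x\to u$ is known, and acyclicity forces $v\to u$.
Otherwise $u\to v$ is forced, since $x\to u\gets v$ would be a v-structure.
\end{proof}

When no split is possible, all vertices of a block have the same parents outside it.
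This is the property that lets us pay for the cliques.

\begin{lemma}
\label{lem:pay}
If all vertices of a block $B$ have the same parents outside $B$, then $|X\cap B|\ge\lfloor\omega(B)/2\rfloor$.
\end{lemma}
\begin{proof}
Order $B$ topologically according to $G^*$, and let $d(v)=|\Pa(v)\cap B|$.
Fix an integer $j$ with $1\le j<\omega(B)$.
Let $v$ be the first vertex with $d(v)\ge j$, which exists because the last vertex of a largest clique satisfies this inequality.
Let $u$ be the last parent of $v$ in $B$.
Since $B$ contains no v-structure, every other parent of $v$ in $B$ is adjacent to $u$, and hence is a parent of $u$.
Together with the choice of $v$, this gives
\[
j-1\;\le\;d(v)-1\;\le\;d(u)\;\le\;j-1.
\]
So equality holds throughout, and the parents of $v$ in $B$ are exactly $u$ and the parents of $u$ in $B$.
Their parents outside $B$ agree, so $u\to v$ is covered.
Thus $X\cap B$ contains a vertex at which $d$ equals $j-1$ or $j$.
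Taking $j=1,3,5,\dots$ yields $\lfloor\omega(B)/2\rfloor$ distinct vertices.
\end{proof}

Call a block \emph{active} if it contains an edge.
Algorithm~\ref{alg:main} treats all rounds alike, including the last.

\begin{algorithm}[htb]
\caption{Split and scan.}
\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $\cE(G^*)$ and $r\ge1$. \qquad \textbf{Output}: $G^*$.
\State Set $q=\lceil\bar r\rceil$ and $L=\lceil n^{1/q}\rceil$. Take the chain components of $\cE(G^*)$ as blocks.
\For{$i=1,\dots,q$}
\State Split blocks by Lemma~\ref{lem:split} for as long as possible.
\State In each active block $B$, find a set $S_B$ by Lemma~\ref{lem:scan} with $s=n/L^i$.
\State In one batch, intervene atomically on every vertex of $S_i=\bigcup_B S_B$.\label{line:intervene}
\State Replace each active $B$ by the singletons of $S_B$ and the components of $B-S_B$.\label{line:replace}
\EndFor
\State \Return the recorded directions.
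\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} uses $q\le r$ rounds.

\medskip\noindent\textbf{Correctness.}
Invariant \eqref{eq:inv} holds initially, and splits preserve it by Lemma~\ref{lem:split}.
Line~\ref{line:replace} preserves it because every newly separated edge has an endpoint in $S_i$.
After round $i$, every active block has fewer than $n/L^i$ vertices.
Since $L^q\ge n$, no block is active at the end, so all directions are known.

\medskip\noindent\textbf{Number of interventions.}
A block $B$ scanned in round $i$ has at most $n/L^{i-1}$ vertices, so $S_B$ is a union of at most $L$ cliques.
As $B$ cannot be split and $\omega(B)\ge2$, Lemma~\ref{lem:pay} gives $\omega(B)\le3\lfloor\omega(B)/2\rfloor\le3|X\cap B|$.
Summing over the scanned blocks, which are disjoint, we get
\begin{equation}
\label{eq:round}
|S_i|\;\le\;L\sum_B\omega(B)\;\le\;3L\,|X|.
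\end{equation}
By Lemma~\ref{lem:covered}, the total is at most $3qL\,\nu_1(G^*)$.
The stated bound follows from $q\le2\bar r$ and $L\le2n^{1/\bar r}$.

\medskip\noindent\textbf{Running time.}
To look for a split, count the children of each vertex $x$ in each other block that contains one, and compare the count with the size of that block.
This search and the resulting split take $\cO(n+m)$ time.
Each split increases the number of blocks, so there are fewer than $n$ splits in the entire run.
Each of the $q\le n$ rounds adds one unsuccessful search and $\cO(n+m)$ bookkeeping.
Finally, the scans of round $i$ take $\cO((n/L^{i-1})(n+m))$ time, which sums to $\cO(n(n+m))$ because $L\ge2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The upper bound of \cite{CS23a} follows from two elementary facts about a block $B$.
Removing at most $L$ cliques shrinks its components by a factor of $L$.
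Once its vertices have the same outside parents, at least $\lfloor\omega(B)/2\rfloor$ of them are needed to verify $G^*$.
Like the original argument, ours compares against the verification number.
It does not address the question, raised in \cite{CS23a}, of competing with the best $r$-adaptive strategy for a given essential graph.

\appendix

\section{Deferred proofs}

The lower bound uses the path instance and the AM--GM inequality, as in \cite{CS23a}.
Counting outcomes lets us treat all rounds alike.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The class consists of $n$ DAGs, one for each choice of source.
Intervening on the source identifies it, so $\nu_1(G^*)=1$.

A batch of $t$ atomic interventions has at most $2t+1$ outcomes, because the outcome depends only on which of the $t$ chosen vertices, or which of the at most $t+1$ remaining segments, holds the source.
In each round, the adversary gives the outcome that keeps the most candidate sources.
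Only one candidate may remain at the end.
If the batches have sizes $t_1,\dots,t_r\ge0$ with sum $T$, it follows that
\[
n\le\prod_{i=1}^r(2t_i+1)\le\Bigl(1+\frac{2T}{r}\Bigr)^r,
\qquad\text{and so}\qquad
T\ge\frac r2\bigl(n^{1/r}-1\bigr).
\]
If $r\le\log n$, then $n^{1/r}\ge2$, so $T\ge\frac14rn^{1/r}$.
Otherwise, $e^x-1\ge x$ gives $T\ge\frac12\ln n\ge\frac13\log n=\frac16\bar r\,n^{1/\bar r}$.
\end{proof}

For bounded size interventions we use binary labels, a standard construction of separating systems (compare \cite{SKDV15}).

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Only Line~\ref{line:intervene} of Algorithm~\ref{alg:main} changes.
By \eqref{eq:round} and Lemma~\ref{lem:covered}, we have $|S_i|\le3Lk\,\nu_k(G^*)$.
Divide $S_i$ into $\lceil|S_i|/k\rceil\le3L\,\nu_k(G^*)$ groups of at most $k$ vertices.
Number the vertices of each group $1,2,\dots$ in binary, using at most $\lceil\log(k+1)\rceil$ bits.
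For each group and each bit position, intervene on the vertices of the group that have a $1$ in that position.

The labels within a group are distinct, so every edge inside the group is cut.
They are nonzero, so every edge leaving the group is cut.
The batch therefore reveals all edges incident to $S_i$, and the algorithm continues exactly as before.
It runs in polynomial time and uses at most $3qL\lceil\log(k+1)\rceil\,\nu_k(G^*)$ interventions, where $3qL\le12\,\bar r\,n^{1/\bar r}$.
\end{proof}

\end{document}
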